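# In the Large-batch Limit, Decentralized SGD is Worst-direction SAM

Claude

*Autonomous unpublished manuscript*

## Abstract

One step of decentralized SGD (D-SGD) is known to approximate a gradient step on the loss smoothed by the covariance $\Xi(t)$ of the local models. This does not say what $\Xi(t)$ is, where the iterates go, or what survives when large batches remove the sampling noise. We answer these questions near a manifold of minimizers, under weak regularization or slow warm-up, at learning rates of constant order. We prove that D-SGD follows the subgradient flow of a *worst-direction* sharpness-aware minimization (SAM) loss, whose radius adjusts itself to enforce one matrix inequality. No eigengap is assumed. The theorem has three consequences: (1) the limit is the same over an exponentially wide range of batch sizes; (2) with i.i.d. data, $\Xi(t)$ is the Lagrange multiplier of the inequality, and the topology enters through a single number other than the spectral gap; (3) with distinct local data, D-SGD caps the sharpness of every local loss, which retuning centralized SGD cannot in general reproduce. On bipartite graphs, a local damping of the gossip weights gives a worst-direction equivalence on general smooth non-convex losses, with no manifold assumption.

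## 1 Introduction

In D-SGD, workers take local gradient steps and average their models with their neighbors (Nedić & Ozdaglar, 2009; Lian et al., 2017). The method was designed to save communication, but it also changes the solution. It can outperform centralized SGD (C-SGD) at large batch sizes (Zhang et al., 2021), and some disagreement among workers can improve test accuracy (Kong et al., 2021).

Zhu et al. (2023) proposed an explanation. The expected step of the averaged model is, to leading order, a gradient step on $\mathbb E_{\delta\sim\mathcal N(0,\Xi(t))}L(w+\delta)$, an average-direction SAM loss. They argued that the resulting penalty $\operatorname{Tr}(\nabla^2L\,\Xi(t))$ persists at large batch sizes. Two difficulties remain.

- The expansion concerns one step and treats $\Xi(t)$ as given. It does not identify an objective that governs the trajectory.
- Near a stable minimizer shared by the workers, disagreement is sustained by sampling noise. It therefore vanishes as the batch grows, and so does the penalty.

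The **gap** is thus a source of disagreement whose strength does not depend on the noise level. Our **goal** is to identify that source and derive the long-run dynamics it produces.

The source is an instability of consensus. Once the curvature passes a threshold set by the network, disagreement grows along the sharpest directions and pushes the workers back to the threshold. We show that

> *at large batch sizes, D-SGD performs worst-direction SAM, with the disagreement as the adversarial perturbation.*

Our contributions are as follows.

- We prove a trajectory limit for unmodified D-SGD (Theorem 1). Any number of eigenvalues may reach the threshold, cross, or leave it. The theorem covers undirected graphs with distinct local Hessians. It also covers a class of directed graphs, where D-SGD is not a gradient method.
- We identify $\Xi(t)$, derive a scaling rule for the learning rate, and isolate the effect of local data (Corollary 2 and Proposition 3).
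- We show that on bipartite graphs D-SGD is exactly gradient descent–ascent on a two-sided SAM objective (Proposition 4). With damped gossip weights, it asymptotically solves the inner maximization on general smooth losses (Theorem 5).

## 2 Related work

**Flatness in distributed training.** After Zhu et al. (2023), Cao et al. (2024) compared how centralized and decentralized methods escape local minima. Wang & Johansson (2026) preserve disagreement by weakening gossip and compute the stationary variance of its linearized modes. Dimlioglu et al. (2026) relate worker disagreement in local SGD to sharp directions. In these analyses, noise or gradient heterogeneity drives the disagreement. Here noise only triggers it. For symmetric gossip, the step size condition $\eta\le(1+\lambda_{\min}(P))/\beta$ for $\beta$-smooth losses is classical, as is the view of D-SGD as descent on a penalized objective (Yuan et al., 2016). We study what happens when this condition becomes binding.

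**Edge of stability and SAM.** Gradient descent often trains at its stability threshold (Cohen et al., 2021), and warm-up lowers sharpness (Gilmer et al., 2022). The closest works are the following two. Damian et al. (2023) identified the self-stabilization mechanism that we use and proved a finite-horizon approximation with one unstable eigenvalue. Cohen et al. (2025) heuristically derived *central flows*, which describe several unstable eigenvalues by a semidefinite complementarity condition. Our limit has that form.

Rigorous sharpness-reduction flows are known for normalized gradient descent, scale-invariant losses and SAM when the top eigenvalue is simple (Arora et al., 2022; Lyu et al., 2022; Wen et al., 2023). Recent work considers stochastic self-stabilization (Liao et al., 2026), federated optimization (Khandelwal et al., 2026), and models tracking the center and extent of the oscillation (Regis & Chewi, 2026). We know of no earlier trajectory limit for D-SGD at its stability threshold.

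## 3 Preliminaries

**Basic notations.** Worker $j\in\{1,\dots,m\}$ has risk $L_j(w)=\mathbb E_{z\sim\mathcal D_j}\ell(w;z)$ on $\mathbb R^d$, with Hessian $H_j$. The averages over workers are $L$ and $H$. We stack the models as $X=(w_1,\dots,w_m)$ and use the inner product $\langle X,X'\rangle=\frac1m\sum_j\langle w_j,w_j'\rangle$. A point $p\in\mathbb R^d$ is identified with $(p,\dots,p)$. Matrices of size $m\times m$ act on the worker index, and $\mathbf H=\operatorname{diag}(H_1,\dots,H_m)$. The averaged model and the weight diversity matrix are
$$w_a=\frac1m\sum_jw_j,\qquad \Xi=\frac1m\sum_j(w_j-w_a)(w_j-w_a)^\top .$$

**Decentralized SGD.** At each step, every worker draws $B$ independent samples from $\mathcal D_j$, with average loss $L_j^{(t)}$, and updates
$$w_j(t+1)=\sum_kP_{jk}w_k(t)-\eta(\varepsilon t)\Big[\nabla L_j^{(t)}(w_j(t))+\varepsilon\nabla R(w_j(t))\Big].\tag{1}$$
Here $\eta:[0,T]\to(0,\infty)$ is a smooth schedule, $R$ is a smooth regularizer such as weight decay, and $\varepsilon$ is small. The learning rate itself does not tend to zero. The gossip matrix $P$ is doubly stochastic, its eigenvalue $1$ is simple, and its other eigenvalues have modulus less than $1$.

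**Centralized SGD.** C-SGD is the one-worker case of (1), applied to $L$.

**Assumption 1 (minimizers).** The losses $\ell(\cdot;z)$ are smooth, with derivatives locally bounded uniformly in $z$. There is a smooth embedded manifold $\Gamma$ of common local minimizers of $L_1,\dots,L_m$, and $\ker H(p)=T_p\Gamma$ on $\Gamma$.

**Assumption 2 (noise).** For some $c_0>0$, $\operatorname{Cov}_{z\sim\mathcal D_j}\nabla\ell(p;z)\succeq c_0H_j(p)$ for all $j$ and $p\in\Gamma$.

**Assumption 3 (topology).** Either (a) $P$ is symmetric, or (b) $P$ is normal, its eigenvalues satisfy $|\operatorname{Im}\lambda|<\sqrt3/2$, and all $L_j$ are equal.

Assumption 1 is the usual model of overparameterization (Li et al., 2022). Assumption 2 holds for well-specified least squares with independent label noise.

**Definition 1 (network sharpness).** Let $P_s$ and $P_a$ be the symmetric and antisymmetric parts of $P$. Put $M=(I+P_a^2)^{1/2}$ and $K=P_s+M$, so that $K=I+P$ in the symmetric case. Define
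$$\kappa=\lambda_{\min}(K)=\min_{\lambda\in\operatorname{spec}P}\Big(\operatorname{Re}\lambda+\sqrt{1-(\operatorname{Im}\lambda)^2}\Big),\qquad S_P(p)=\max_{\delta\ne0}\frac{\langle\delta,\mathbf H(p)\delta\rangle}{\langle\delta,K\delta\rangle}.$$

We call $\kappa$ the *gossip margin*. It measures how far the spectrum of $P$ can shift left within the unit disc. Note that $0\prec K\preceq2I$. We also write
$$G(p,s)=K-\eta(s)\mathbf H(p).$$
The condition $G(p,s)\succeq0$ is equivalent to $\eta(s)S_P(p)\le1$.

## 4 Theoretical results

This section states the trajectory limit, sketches its proof, and derives its consequences. It then gives a version that needs no manifold. Constants may depend on $d$, $m$, $P$, the losses, the schedule and the limit curve, but not on $\varepsilon$ or $B$.

### 4.1 The large-batch limit of D-SGD

Write $\nabla_\Gamma$ for the gradient along $\Gamma$. In expressions such as $\nabla_\Gamma\operatorname{Tr}(\mathbf HZ)$, only $\mathbf H$ is differentiated.

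**Definition 2 (edge flow).** An edge flow is a Lipschitz curve $q:[0,T]\to\Gamma$, with bounded measurable operators $Z(s)\succeq0$, such that almost everywhere
$$\dot q=-\eta\nabla_\Gamma R(q)-\frac\eta2\nabla_\Gamma\operatorname{Tr}(\mathbf H(q)Z),\qquad G(q,s)\succeq0,\qquad\operatorname{Tr}(G(q,s)Z)=0.\tag{2}$$
A pair $(p,s)$ with $G(p,s)\succeq0$ is *regular* if no nonzero $Z\succeq0$ satisfies both $\operatorname{Tr}(GZ)=0$ and $\nabla_\Gamma\operatorname{Tr}(\mathbf HZ)=0$. A flow is regular if every $(q(s),s)$ is regular.

Regularity fails only when the constraint is active at a critical point of $S_P$. A flow exists from every regular pair and continues while it stays in a compact set of such pairs (Lemma A.2).

**Theorem 1 (D-SGD as worst-direction SAM).** *Suppose Assumptions 1–3 hold, and let $(q,Z)$ be a regular edge flow on $[0,T]$. Let $\varepsilon\to0$ and $X(0)\to q(0)$, with*
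$$B\varepsilon\to\infty,\qquad\varepsilon\log B\to0.$$
*Put $N=\lfloor T/\varepsilon\rfloor$ and $\Delta=\|X(0)-q(0)\|+(\varepsilon\log B)^{1/6}+(B\varepsilon)^{-1/4}$. Then*
$$\max_{t\le N}\max_j\|w_j(t)-q(\varepsilon t)\|=O_{\mathbb P}(\Delta).$$
*Moreover, let $n_t$ be $X(t)$ minus its nearest point in $\Gamma$. Then $\sum_{t<N}\|n_t\|^2\le C$ with probability tending to one, and*
$$\sum_{t<N}\langle n_t,G(q(\varepsilon t),\varepsilon t)n_t\rangle=O_{\mathbb P}(\Delta^2),\tag{3}$$
$$\sum_{t<\lfloor s/\varepsilon\rfloor}\eta(\varepsilon t)\nabla_\Gamma\langle n_t,\mathbf H(q(\varepsilon t))n_t\rangle=\int_0^s\eta\,\nabla_\Gamma\operatorname{Tr}(\mathbf H(q)Z)+o_{\mathbb P}(1)\tag{4}$$
*uniformly in $s\le T$.*

The proof is in Appendix A.3. The theorem also implies that a regular curve $q$ is determined by its starting point.

**Sharpness regularization.** Consider the SAM loss in which each worker receives its own perturbation:
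$$L^{\rm SAM}_\rho(p)=\max_{\langle\delta,K\delta\rangle\le\rho^2}\frac1m\sum_jL_j(p+\delta_j)=L(p)+\frac{\rho^2}2S_P(p)+O(\rho^3),\qquad p\in\Gamma.$$
If $Z\ne0$ in (2), then $Z/\operatorname{Tr}(KZ)$ is a mixture of maximizers in Definition 1. Hence
$$\dot q\in-\eta\Big[\nabla_\Gamma R(q)+\frac{\rho(s)^2}2\,\partial S_P(q)\Big],\qquad\rho(s)^2=\operatorname{Tr}(KZ(s)),$$
where $\partial$ is the Clarke subdifferential on $\Gamma$. This is the subgradient flow of the regularized SAM loss at leading order, with radius $\sqrt\varepsilon\,\rho(s)$ in the original units. The radius is zero below the threshold. At the threshold it is just large enough to maintain $S_P\le1/\eta$.

**Warm-up.** Suppose $R=0$ and $\eta$ increases. The curve rests while the constraint is inactive, so $S_P(q(s))=\min\{S_P(q(0)),1/\eta(s)\}$. Up to a time change, it is the steepest descent curve of $S_P$. With i.i.d. data, this is the curve that Wen et al. (2023) derived for SAM under an eigengap, now continued through eigenvalue crossings. Equation (2) is a sweeping process in the sense of Moreau (1977).

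**Independence of batch size.** The batch size does not appear in (2). The same limit holds throughout $1/\varepsilon\ll B\le e^{o(1/\varepsilon)}$.

### 4.2 Proof sketch and idea

**(1) Separate position from oscillation.** Write $X=p+n$, with $p\in\Gamma$ and $n$ normal to $\Gamma$. To leading order, and omitting $R$,
$$n^+=(P-\eta\mathbf H(p))n,\qquad p^+=p-\tfrac\eta2\nabla_\Gamma\langle n,\mathbf H(p)n\rangle.$$
The second relation is the tangential part of the third-derivative term found by Zhu et al. (2023). When several modes are near the threshold, they exchange energy and are hard to follow individually.

**(2) Cancel growth against progress.** Let $G=G(p,s)$ and $G^*=G(q(s),s)$. The step in $p$ changes $\frac12\|p-q\|^2$ by about $\frac12\langle n,(G-G^*)n\rangle$. We construct a positive quadratic form in $n$ that changes by $-\frac12\langle n,Gn\rangle$. Their sum changes by $-\frac12\langle n,G^*n\rangle\le0$, whatever the multiplicities. This adapts the primal–dual Lyapunov function of Arrow et al. (1958). A normal-form correction removes the cubic error.

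**(3) Bound the time above the threshold.** The motion of $q$ adds a term proportional to the constraint violation at $p$. A violation of size $y$ amplifies sampling noise within $O(y^{-1}\log B)$ steps, which we prove with the coupling idea of Jin et al. (2017). Each such burst contributes at least $cy^2$ to $\sum_t\|n_t\|^2$. Regularity bounds this sum, so large violations are rare.

> ***High-level intuition:*** *excess sharpness creates disagreement, and disagreement reduces sharpness. The batch size only affects how long this feedback takes to start.*

### 4.3 The roles of topology and local data

**Corollary 2 (i.i.d. data).** *In Theorem 1, suppose $m\ge2$ and all $L_j$ are equal. Then:*

1. *$S_P=\lambda_{\max}(H)/\kappa$. D-SGD with $(\eta,R)$ has the same limit as C-SGD with $(2\eta/\kappa,\ \kappa R/2)$.*
2. *Equation (4) holds with $\operatorname{Tr}(H\,\Xi(t))$ in place of $\langle n_t,\mathbf Hn_t\rangle$. Also,*
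$$\sum_{t<N}\operatorname{Tr}\Big[\big(\kappa I-\eta(\varepsilon t)H(q(\varepsilon t))\big)\,\Xi(t)\Big]=O_{\mathbb P}(\Delta^2),$$
*and every term of this sum is nonnegative.*

Thus $\Xi(t)$, accumulated over time, is a Lagrange multiplier for $\eta H\preceq\kappa I$. Whenever the constraint deflects the flow, (4) bounds its total mass below independently of $B$. That mass concentrates on the sharpest directions, where a Laplace posterior has its *smallest* variance. The posterior interpretation suggested by Zhu et al. (2023) therefore does not hold in this regime.

With distinct local data, decentralization does more than rescale the learning rate.

**Proposition 3 (local sharpness).** *On $\Gamma$,*
$$\tfrac12\max_j\lambda_{\max}(H_j)\le S_P\le\tfrac1\kappa\max_j\lambda_{\max}(H_j).$$
*If every $H_j$ has rank at most $r$, then $\operatorname{Tr}H\le2r/\eta$ along the edge flow.*

C-SGD only enforces $\lambda_{\max}(H)\le2/\eta$, which allows a trace as large as $2mr/\eta$. D-SGD instead controls a per-worker sharpness, akin to the $m$-sharpness associated with the benefits of SAM (Foret et al., 2021; Andriushchenko & Flammarion, 2022). Trace bounds of this type were obtained for small-batch SGD from its noise (Wu & Su, 2023). Here the bound survives as the noise vanishes.

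### 4.4 Beyond a manifold of minimizers: bipartite graphs

In this subsection all $\mathcal D_j$ are equal, $R=0$, and $\eta$ is constant. Let $W$ be a symmetric doubly stochastic matrix with zero diagonal whose graph is connected and bipartite. Even rings, even tori and hypercubes are examples. Let $\chi_j=\pm1$ label the two sides, so $W\chi=-\chi$.

We consider fixed gossip $P=\theta I+(1-\theta)W$ and *damped gossip*
$$P_{jk}(t)=W_{jk}\Big(1-\frac{\eta\|w_j(t)-w_k(t)\|^2}{8\rho^2}\Big)_+\quad(j\ne k),\tag{5}$$
with the remaining weight on the diagonal. Rule (5) needs no extra messages or gradients. It is related to consensus control (Kong et al., 2021) and clipped gossip (He et al., 2022). Define
$$F(w,\delta)=\tfrac12\big[L(w+\delta)+L(w-\delta)\big]-\begin{cases}\theta\|\delta\|^2/\eta&\text{for fixed gossip,}\\ \|\delta\|^4/(4\rho^2)&\text{for damped gossip.}\end{cases}$$

**Proposition 4 (exact descent–ascent).** *With exact gradients and $w_j(0)=w_0+\chi_j\delta_0$, D-SGD satisfies $w_j(t)=w_t+(-1)^t\chi_j\delta_t$, where*
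$$w_{t+1}=w_t-\eta\nabla_wF(w_t,\delta_t),\qquad\delta_{t+1}=\delta_t+\eta\nabla_\delta F(w_t,\delta_t).$$
*For damped gossip, this holds while $\eta\|\delta_t\|^2\le2\rho^2$.*

A negative gossip eigenvalue thus turns descent into ascent on the disagreement. Under damping, this ascent approaches the global maximum value.

**Theorem 5 (general non-convex losses).** *Suppose $L$ is bounded below. Suppose $\nabla\ell-\nabla L$ and the derivatives of $\ell$ of orders two to four are uniformly bounded, and $\operatorname{Cov}\nabla\ell(w;z)\succeq c_0I$ for all $w$. Fix a sufficiently small $\eta$. Run D-SGD with (5) from any fixed common initial point, and put*
$$w_t=w_a(t),\qquad\delta_t=\frac{(-1)^t}m\sum_j\chi_jw_j(t).$$
*Let $\rho\to0$ with $B\ge\max\{\rho^{-7},N\}$. With probability tending to one,*
$$w_{t+1}=w_t-\eta\nabla_wF(w_t,\delta_t)+O(\rho^3)\quad\text{for all }t<N.$$
*Moreover,*
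$$\frac1N\sum_{t<N}\Big[\max_\delta F(w_t,\delta)-F(w_t,\delta_t)\Big]=\rho^2\,O_{\mathbb P}\Big(\big((N^{-1/2}+\rho^2)\log^2B\big)^{1/4}\Big).$$

Here $\max_\delta F=L+\frac{\rho^2}4(\lambda_{\max}(H))_+^2+O(\rho^4)$. The regularizer has order $\rho^2$, and both errors have smaller order when $(N^{-1/2}+\rho^2)\log^2B\to0$. Most steps are therefore SAM steps at an asymptotically worst perturbation. The proofs are in Appendix A.5.

## 5 Worked examples

We report no experiments. The following examples are computed from the theory.

**Common topologies.** With i.i.d. data, the sharpness is capped at $\kappa/\eta$.

| Topology | $\kappa$ |
|---|---|
| C-SGD | $2$ |
| Complete graph, uniform weights | $1$ |
| Directed exponential graph, 16 workers, weights $1/5$ | $\approx0.75$ |
| Even ring, weights $1/3$ | $2/3$ |
| $4\times4$ torus, weights $1/5$ | $2/5$ |

For the exponential graph (Ying et al., 2021), the margin is attained at $\lambda\approx-0.22\pm0.24i$. Its unstable mode is a wave travelling around the network.

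**Opposite directions.** Take $m\ge4$, the complete graph, $w=(z,x_0,\dots,x_m)$, and
$$L_j(w)=\tfrac12e^{-z}x_0^2+\tfrac32e^zx_j^2,$$
with bounded isotropic gradient noise. Then $\Gamma=\{x=0\}$. The network sharpness is $\max\{e^{-z},(3-\frac3{2m})e^z\}$ for D-SGD and $\frac12\max\{e^{-z},\frac3me^z\}$ for C-SGD. Under warm-up from $z=0$, the first flow decreases $z$ and the second increases it. No change of schedule makes them agree.

## 6 Discussion and Broader Impact

**Question 1: How should the learning rate depend on batch size and topology?** Zhu et al. (2023) asked for such a rule. In the regime of Corollary 2, the cap is preserved by keeping $\eta/\kappa$ fixed, regardless of batch size. Enlarging an even ring sends its spectral gap to zero but leaves $\kappa$ unchanged. Our error constants may still depend on the gap.

**Question 2: Is there a best amount of decentralization?** They also conjectured a balance between regularization and optimization. With i.i.d. data, lowering $\kappa/\eta$ forces flatter solutions. Below $\inf_\Gamma\lambda_{\max}(H)$, no point of $\Gamma$ is linearly stable. This value is the strongest cap compatible with stable minimizers.

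**Future work.** Theorem 1 is local to a manifold of shared minimizers, and its rate is unlikely to be sharp. It does not cover $B\asymp1/\varepsilon$, where noise and instability act on the same time scale, or directed graphs with distinct local losses. Our results concern dynamics and sharpness; we prove no bound on test error.

## 7 Conclusion

Decentralization has a regularizing effect that survives at large batch sizes. Near shared minimizers, an instability of consensus enforces $\eta\mathbf H\preceq K$, and the resulting oscillation is the multiplier of this constraint. The limiting motion is worst-direction SAM for a sharpness determined by the graph and the local data.

## Appendix A Proof

Throughout, write the update as $X_{t+1}=\Phi_t(X_t)-\eta_t\xi_t(X_t)$, where $\Phi_t$ uses exact gradients and $\xi_t$ is the centered mini-batch noise.

### A.1 Lemmas on the stability constraint

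For $p\in\Gamma$, put
$$O=P-K=P_a-M,\qquad J=P-\eta\mathbf H=O+G,\qquad A=2M-G.$$

**Lemma A.1.**

1. *The operators $J,J^\top,G,A$ commute, and $J^\top J=I-GA$.*
2. *$A\succeq0$ and $\ker A=T_p\Gamma$.*
3. *For every cubic form $\psi$ there is a cubic form $\tilde\psi$, depending linearly on $\psi$, with $\tilde\psi(n)-\tilde\psi(On)=\psi(n)$.*

*Proof.* Under Assumption 3(a), $M=I$ and $O=-I$. Under 3(b), $P_s$, $P_a$ and $\mathbf H$ commute. In both cases $O,O^\top,M,G$ commute, $O^\top O=M^2-P_a^2=I$, and $O+O^\top=-2M$. This gives part 1.

Next, $A=(M-P_s)+\eta\mathbf H$. The eigenvalues of $M-P_s$ are $\sqrt{1-(\operatorname{Im}\lambda)^2}-\operatorname{Re}\lambda$. They are positive except at $\lambda=1$, where the value is zero. Since $\mathbf H\succeq0$, the kernel of $A$ consists of the consensus vectors in $\ker H$. This proves part 2.

The eigenvalues of $O$ have the form $-e^{i\varphi}$ with $|\varphi|<\pi/3$. No product of three of them equals $1$. Hence $f\mapsto f-f\circ O$ is invertible on cubic forms. ∎

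It follows that $J$ preserves the normal space and that the pseudoinverse $A^\dagger$ is smooth in $(p,s)$. For normal $n$,
$$\langle Jn,A^\dagger Jn\rangle-\langle n,A^\dagger n\rangle=-\langle n,Gn\rangle.\tag{6}$$

**Lemma A.2.** *An edge flow exists from each regular pair, and can be continued while it remains in a compact set of regular pairs. Along a regular flow, there are a smooth $h:[0,T]\to\mathbb R^d$ and $a\ge0$ such that*
$$\big\langle h(s),\nabla_\Gamma\langle n,\mathbf H(p)n\rangle\big\rangle+a\langle n,G(q(s),s)n\rangle\ge\|n\|^2\tag{7}$$
*for all $n$ and all $p\in\Gamma$ within a fixed distance of $q(s)$.*

*Proof.* At a regular pair, the compact convex set
$$\{(\nabla_\Gamma\operatorname{Tr}(\mathbf HZ),\operatorname{Tr}(GZ)):Z\succeq0,\ \operatorname{Tr}Z=1\}$$
does not contain the origin. Strict separation gives $(h,a)$ such that, on a neighborhood of the pair,
$$\langle h,\nabla_\Gamma\operatorname{Tr}(\mathbf HZ)\rangle+a\operatorname{Tr}(GZ)\ge2\operatorname{Tr}Z\quad\text{for all }Z\succeq0.\tag{8}$$
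We may take $a\ge0$ because $G\succeq0$ at the pair. Along a regular flow, combine finitely many such $h$ by a partition of unity in $s$ and take the largest $a$. Continuity in $p$ gives (7).

For existence, solve the differential equation in (2) with $Z=G_-/\alpha$, where $G_-\succeq0$ is the negative part of $G$ and $\alpha>0$. Let $\phi=\|G_-\|_F$. Since $\operatorname{Tr}(GG_-)\le0$, (8) gives $\|\nabla_\Gamma\operatorname{Tr}(\mathbf HG_-)\|\ge c\phi$. Therefore
$$\frac d{ds}\frac{\phi^2}2\le C\phi-\frac{\eta^2}{2\alpha}\|\nabla_\Gamma\operatorname{Tr}(\mathbf HG_-)\|^2\le C\phi-\frac c\alpha\phi^2.$$
As $\phi$ starts at zero, $\phi\le C\alpha$. So $Z$ and $\dot q$ are bounded on a time interval independent of $\alpha$. Along a sequence $\alpha\to0$, $q$ converges uniformly and $Z$ converges weak-$*$. The limit satisfies (2), because $\operatorname{Tr}(GZ)=-\phi^2/\alpha\to0$. These bounds are uniform on compact sets of regular pairs, which gives continuation. ∎

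### A.2 Sampling noise triggers instability

**Lemma A.3 (escape).** *Let $\Omega_0\ni X_0,\Omega_1,\dots$ be convex sets of diameter at most $1$, on which the centered sample gradients are uniformly bounded and Lipschitz. Let $\eta_t$ be bounded above and below by positive constants. Let $J$ be normal, and let $e$ be a unit eigenvector of $J^\top J$ with*
$$\|Je\|\ge1+y,\qquad0<y\le1,\qquad\operatorname{Var}\langle\xi_0(X_0),e\rangle\ge c/B.$$
*There are $c_1,C_1>0$, depending only on these bounds and on $md$, with the following property for large $B$. Suppose $y\ge C_1\sqrt{\log B/B}$, and $\|D\Phi_t-J\|\le c_1y$ on $\Omega_t$ for $t\le k=\lceil C_1y^{-1}\log B\rceil$. Then, with probability at least $c_1$, $X_t\notin\Omega_t$ for some $t\le k$.*

*Proof.* Run a second copy with an independent first batch and the same later batches. Let $Y_t$ be the difference of the copies.

The variable $\langle Y_1,e\rangle$ has variance at least $c'/B$ and fourth moment at most $C/B^2$. Also $\mathbb E\|Y_1\|^2\le C/B$. By the Paley–Zygmund and Markov inequalities, with probability at least some $p_0>0$,
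$$|\langle Y_1,e\rangle|\ge c''B^{-1/2},\qquad\|Y_1\|\le\Lambda|\langle Y_1,e\rangle|$$
for a constant $\Lambda\ge1$.

While both copies lie in $\Omega_t$, the difference of their noises is conditionally an average of $B$ independent centered vectors of norm at most $C\|Y_t\|$. By Hoeffding's inequality, it has norm at most $C\sqrt{\log B/B}\,\|Y_t\|$, except with probability $B^{-2}$. Since $k\le B$, outside an event of probability $1/B$ all these steps satisfy
$$\|Y_{t+1}-JY_t\|\le2c_1y\|Y_t\|,$$
provided $C_1$ is large in terms of $c_1$.

The interval $[1+y/2,1+y]$ contains an interval $(r-g,r)$ of length $g=y/(2md+2)$ with no singular value of $J$. Split the space into singular values at least $r$ and at most $r-g$. Both parts are $J$-invariant, and $e$ lies in the first. Let $a_t,b_t$ be the norms of the two components of $Y_t$. Then $b_1\le\Lambda a_1$. Whenever $b_t\le\Lambda a_t$,
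$$a_{t+1}\ge(r-4c_1\Lambda y)a_t,\qquad b_{t+1}\le\Lambda(r-g+4c_1y)a_t.$$
For small $c_1$, this preserves $b_t\le\Lambda a_t$ and gives $a_{t+1}\ge(1+y/4)a_t$. For large $C_1$ it would force $a_k>1$, so one copy must leave. The copies have the same law, so each leaves with probability at least $p_0/4$. ∎

**Lemma A.4 (counting).** *Let $\tau$ be a bounded stopping time and let $b_t\ge0$ be adapted. Mark some times $t<\tau$ as bad, in an adapted way. Suppose that at each bad time, with conditional probability at least $c$, either $t+k\ge\tau$ or $\sum_{i=t}^{t+k}b_i\ge\vartheta$. Then the expected number of bad times is at most*
$$\frac{k+1}c\Big(1+\vartheta^{-1}\,\mathbb E\sum_{t<\tau}b_t\Big).$$

*Proof.* Cover the bad times greedily by disjoint blocks of $k+1$ steps, each starting at a bad time. Each block satisfies the stated alternative with conditional probability at least $c$. At most one block reaches $\tau$, and at most $\vartheta^{-1}\sum_{t<\tau}b_t$ others satisfy the alternative. ∎

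### A.3 Proof of Theorem 1

Let $\pi$ be the nearest-point projection onto $\Gamma$, which is smooth near the compact curve $q([0,T])$. For $X$ near $q(s)$, write
$$p=\pi(X),\quad n=X-p,\quad u=p-q(s),\quad\nu=\|n\|,\quad D=\|X-q(s)\|.$$
Then $\nu\le D$, $\|u\|\le2D$ and $D\le\|u\|+\nu$. Put
$$G=G(p,s),\qquad G^*=G(q(s),s),\qquad y=\max\{0,-\lambda_{\min}(G)\}.$$
Since $G^*\succeq0$, we have $y\le CD$. A superscript $+$ denotes the value after one noiseless step, at slow time $s+\varepsilon$.

**(1) Expand one step.** Let $\mathcal T[n,n]=(\nabla^3L_j(p)[n_j,n_j])_j$. Since $Pp=p$ and $\nabla L_j(p)=0$,
$$\Phi_t(X)=p+Jn+U,\qquad U=-\tfrac\eta2\mathcal T[n,n]-\eta\varepsilon\nabla R(p)+O(\nu^3+\varepsilon\nu).$$
Let $\Pi$ be the orthogonal projection onto $T_p\Gamma$. As $Jn$ is normal, $\pi(p+Jn)=p$, and the derivative of $\pi$ there is $\Pi+O(\nu)$. Also $\Pi\mathcal T[n,n]=\nabla_\Gamma\langle n,\mathbf H(p)n\rangle$. Hence
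$$p^+-p=-\tfrac\eta2\nabla_\Gamma\langle n,\mathbf H(p)n\rangle-\eta\varepsilon\nabla_\Gamma R(p)+O(\nu^3+\varepsilon\nu+\varepsilon^2),\tag{9}$$
$$n^+=Jn-\tfrac\eta2(I-\Pi)\mathcal T[n,n]+O(\nu^3+\varepsilon).\tag{10}$$

**(2) Derive the energy inequality.** Let $\psi(n)=-\frac\eta2\langle Jn,A^\dagger\mathcal T[n,n]\rangle$, and take $\tilde\psi$ from Lemma A.1. Its coefficients are smooth in $(p,s)$. Define
$$V=\tfrac12\|u\|^2+\tfrac12\langle n,A^\dagger n\rangle+\tilde\psi(n).$$
For a small fixed $r_1$, we have $cD^2\le V\le CD^2$ when $D\le r_1$. We bound the change of each term.

*First term.* Its change is $\langle u,p^+-p\rangle-\langle u,q(s+\varepsilon)-q(s)\rangle+O(\nu^4+\varepsilon^2)$. For smooth $f$ on $\Gamma$,
$$f(p)-f(q)=\langle p-q,\nabla_\Gamma f\rangle+O(\|p-q\|^2),$$
with the gradient taken at either point. Applied to $f=\langle n,\mathbf H(\cdot)n\rangle$, this gives
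$$-\tfrac\eta2\big\langle u,\nabla_\Gamma\langle n,\mathbf H(p)n\rangle\big\rangle=\tfrac12\langle n,(G-G^*)n\rangle+O(\nu^2D^2).$$
For almost every $s'\in[s,s+\varepsilon]$, apply it to $f=\operatorname{Tr}(\mathbf H(\cdot)Z(s'))$ and use the last condition in (2):
$$\tfrac{\eta(s')}2\big\langle u,\nabla_\Gamma\operatorname{Tr}(\mathbf H(q(s'))Z(s'))\big\rangle=-\tfrac12\operatorname{Tr}(GZ(s'))+O(D^2+\varepsilon)\le C(y+D^2+\varepsilon).$$
The terms involving $R$ in (2) and (9) cancel up to $O(\varepsilon D^2+\varepsilon^2)$. So the first term changes by at most
$$\tfrac12\langle n,(G-G^*)n\rangle+C(\nu^2+\varepsilon)D^2+C\varepsilon(y+\varepsilon).$$

*Second term.* The operator $A^\dagger$ changes by $O(\nu^2+\varepsilon)$. By (6) and (10), the term changes by
$$-\tfrac12\langle n,Gn\rangle+\psi(n)+O(\nu^4+\varepsilon\nu+\varepsilon^2).$$

*Third term.* By (10), $n^+-On=G^*n+O(D^2+\varepsilon)$. By the defining property of $\tilde\psi$, the term changes by
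$$-\psi(n)+O(\nu^2\|G^*n\|+\nu^2D^2+\varepsilon\nu+\varepsilon^2).$$
Since $0\preceq G^*\preceq2I$, we have $\|G^*n\|^2\le2\langle n,G^*n\rangle$. Thus $C\nu^2\|G^*n\|\le\frac14\langle n,G^*n\rangle+C'\nu^4$.

Adding the three bounds gives
$$V^+-V\le-\tfrac14\langle n,G^*n\rangle+C(\nu^2+\varepsilon)V+C\varepsilon(y+\nu+\varepsilon).\tag{11}$$

**(3) Bound the total oscillation.** Take $h,a$ from Lemma A.2, and set $\Psi=\langle h(s),u\rangle+2a(\max\eta)V$. By (7), (9) and (11),
$$\Psi^+-\Psi\le-\tfrac\eta2\nu^2+C\nu^2D+C\varepsilon\le-c\nu^2+C\varepsilon\tag{12}$$
when $D\le r_0$, for a small fixed $r_0$. Shrink $r_0$ so that also $y\le1$ and $D^+\le r_1/2$ there. Let $\tau$ be the first time that $D_t>r_0$, capped at $N$.

Cut off $V$, $\Psi$ and $\pi$ smoothly outside $D\le r_1$, so that they are uniformly bounded in $C^2$ as functions of $X$. For each of them, replacing the noiseless step by the true step adds a martingale difference of size $O(\|\xi_t\|)$ and a remainder $O(\|\xi_t\|^2)$. Before $\tau$, the conditional mean of $\|\xi_t\|^2$ is at most $C/B$. By Doob's inequality, over any $k$ consecutive steps stopped at $\tau$, the largest partial sum of these terms has conditional expectation at most
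$$C\big(\sqrt{k/B}+k/B\big).\tag{13}$$
For $k=N$, this is $O((B\varepsilon)^{-1/2})\to0$. Summing (12) gives
$$\sum_{t<\tau}\nu_t^2\le C\tag{14}$$
both in expectation and with probability tending to one.

**(4) Bound the constraint violation.** Let $y_*=C_2(\varepsilon\log B)^{1/3}$ with $C_2$ large, and fix $\bar y\in[y_*,1]$. Call $t<\tau$ bad if $y_t\ge\bar y$. Extend $\eta$ as a constant beyond $T$.

At a bad time, choose a joint unit eigenvector $e$ of $G$ and $A$ with $Ge=-y_te$. Since $M\succeq I/2$, its eigenvalue for $A=2M-G$ is at least $1$. Lemma A.1 gives $\|Je\|\ge\sqrt{1+\bar y}\ge1+\bar y/3$.

Moreover, $\eta\langle e,\mathbf He\rangle>\langle e,Ke\rangle\ge\kappa$. Assumption 2 then yields $\operatorname{Var}\langle\xi_t(p_t),e\rangle\ge c/B$. The sample gradients are Lipschitz, so such a bound holds on a ball of fixed radius around $p_t$.

Let $\Omega$ be the ball of radius $c_2\bar y$ around $p_t$, with $c_2$ small. Let $k=O(\bar y^{-1}\log B)$ be as in Lemma A.3. Then
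$$k/B\le\varepsilon k\le CC_2^{-3}\bar y^2.$$
On $\Omega$, the next $k$ Jacobians are $J+O(c_2\bar y+\varepsilon k)$. So either $X_t\notin\Omega$ already, or Lemma A.3 applies. In both cases, with probability at least $c_1$, some $t'\in[t,t+k]$ has $X_{t'}\notin\Omega$. If $t+k<\tau$, then (9) gives
$$c_2\bar y\le\nu_{t'}+C\sum_{i=t}^{t'-1}\nu_i^2+C\varepsilon k+\text{(noise terms)}.$$
By (13) and Markov's inequality, for large $C_2$ the last two terms total at most $c_2\bar y/2$, except with probability $c_1/2$. Hence, with probability at least $c_1/2$, either $t+k\ge\tau$ or $\sum_{i=t}^{t+k}\nu_i^2\ge c\bar y^2$.

By Lemma A.4 and (14), the expected number of bad times is at most $C\bar y^{-3}\log B$. Integrating over $\bar y$,
$$\varepsilon\,\mathbb E\sum_{t<\tau}y_t\le Ty_*+C\varepsilon\log B\int_{y_*}^1\bar y^{-3}\,d\bar y\le C(\varepsilon\log B)^{1/3}.\tag{15}$$

**(5) Conclude.** On the event (14), Cauchy–Schwarz gives $\varepsilon\sum_{t<\tau}\nu_t\le C\sqrt\varepsilon$. Sum (11), and use (13) and (15). Uniformly in $t\le\tau$,
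$$V_t+\tfrac14\sum_{i<t}\langle n_i,G_i^*n_i\rangle\le O_{\mathbb P}(\Delta^2)+C\sum_{i<t}(\nu_i^2+\varepsilon)V_i.$$
By (14), the coefficients on the right have bounded sum. Gronwall's inequality bounds the left side by $O_{\mathbb P}(\Delta^2)$.

By Chebyshev's inequality, the probability that some step before $\tau$ has $\eta_t\|\xi_t\|>r_1/2$ is $O(N/B)\to0$. Otherwise $D_\tau\le r_1$, so $D_\tau^2\le CV_\tau=O_{\mathbb P}(\Delta^2)$. Thus $\tau=N$ with probability tending to one. This proves the tracking bound, the bound on $\sum\|n_t\|^2$, and (3).

Finally, sum (9) and compare with the integral of (2). The remainders total $o_{\mathbb P}(1)$ by (14) and $\max_t\nu_t\to0$, and the noise terms vanish by (13). Replacing $p_t$ by $q(\varepsilon t)$ costs at most $C\max_tD_t\sum_t(\nu_t^2+\varepsilon)=o_{\mathbb P}(1)$. This proves (4). ∎

### A.4 Proofs of Corollary 2 and Proposition 3

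*Corollary 2.* Here $\mathbf H$ acts only on the parameter index and $K$ only on the worker index, so $S_P=\lambda_{\max}(H)/\kappa$. Replace $(\eta,R,\kappa)$ by $(2\eta/\kappa,\kappa R/2,2)$. This preserves the constraint $\eta\lambda_{\max}(H)\le\kappa$ and the force $\eta\nabla_\Gamma R$. It also preserves the admissible reaction terms, which are the nonnegative multiples of $\partial\lambda_{\max}(H)$ at active points. This proves part 1.

For part 2, let $\bar n$ be the average of the components of $n$. Then
$$\langle n,\mathbf Hn\rangle=\bar n^\top H\bar n+\operatorname{Tr}(H\Xi),\qquad\langle n,Kn\rangle\ge2\|\bar n\|^2+\kappa\operatorname{Tr}\Xi.$$
Since $\eta H(q)\preceq\kappa I$,
$$\langle n,G^*n\rangle\ge(2-\kappa)\|\bar n\|^2+\operatorname{Tr}[(\kappa I-\eta H(q))\Xi].$$
Both terms are nonnegative, and $\kappa<2$ for $m\ge2$. By (3), each sums to $O_{\mathbb P}(\Delta^2)$. In particular, $\bar n$ can be dropped from (4). ∎

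*Proposition 3.* For the lower bound, support $\delta$ on one worker and use $K\preceq2I$. The upper bound follows from $K\succeq\kappa I$. Finally, $\operatorname{Tr}H\le r\max_j\lambda_{\max}(H_j)\le2rS_P\le2r/\eta$. ∎

### A.5 Proofs of Proposition 4 and Theorem 5

*Proposition 4.* Fixed gossip maps $w+\chi\delta$ to $w-\chi(1-2\theta)\delta$. Damped gossip does the same with $\theta=\eta\|\delta\|^2/(2\rho^2)$. Also,
$$\nabla L(w+\chi_j\delta)=\tfrac12[\nabla L(w+\delta)+\nabla L(w-\delta)]+\tfrac{\chi_j}2[\nabla L(w+\delta)-\nabla L(w-\delta)].$$
One step therefore gives $(w-\eta\nabla_wF)-\chi(\delta+\eta\nabla_\delta F)$. Since $F$ is even in $\delta$, the factor $(-1)^t$ absorbs the sign. ∎

*Theorem 5.* Constants below do not depend on $\rho$, $B$ or $N$. Let $\beta=\sup\|H\|$ and $C_0=\sqrt{\beta+1}$. Put $x_t=\delta_t/\rho$ and
$$Q(w,x)=\tfrac12x^\top H(w)x-\tfrac14\|x\|^4,\qquad g=\nabla_xQ=(H-\|x\|^2I)x.$$
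For bounded $x$, $F(w,\rho x)=L(w)+\rho^2Q(w,x)+O(\rho^4)$. Every maximizer has $\|x\|^2\le2\beta$, because $F-L\le\rho^2(\beta\|x\|^2/2-\|x\|^4/4)$.

Let $\tau$ be the first $t$ with $\|\xi_{t-1}\|>\rho^3$, capped at $N+1$. By Hoeffding's inequality, $\mathbb P(\tau\le N)\le CB\exp(-cB^{1/7})\to0$.

**(1) Reduce to two clusters.** Write $X_t=w_t+(-1)^t\chi\delta_t+r_t$, with $r_t$ orthogonal to the modes $\mathbf 1$ and $\chi$. On that complement, $\|W\|\le1-\gamma$ for some $\gamma>0$. We claim that $\|x_t\|\le C_0$ and $\|r_t\|\le\rho^3$ for $t<\tau$.

Consider the convex set where all $\|w_j-w_k\|\le3C_0\rho$. For small $\eta$, the positive part in (5) is inactive there, and
$$\Phi(X)_j=(WX)_j+\frac\eta{8\rho^2}\sum_kW_{jk}\|w_j-w_k\|^2(w_j-w_k)-\eta\nabla L(w_j).$$
This map has a symmetric Jacobian, and $\Phi-W$ is $C\eta$-Lipschitz with $C$ independent of $\eta$. Assume the claim at time $t$, with $t+1<\tau$. By Proposition 4,
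$$\|r_{t+1}\|\le(1-\gamma+C\eta)\|r_t\|+\eta\rho^3\le\rho^3,$$
and $(w_t,\delta_t)$ follows descent–ascent with error $O(\eta\rho^3)$. In particular,
$$\|x_{t+1}\|\le\big(1+\eta(\beta-\|x_t\|^2)\big)\|x_t\|+C\eta\rho^2.$$
For small $\eta$, the right side increases with $\|x_t\|\in[0,C_0]$. It is therefore at most $(1-\eta)C_0+C\eta\rho^2\le C_0$. This proves the claim and the first assertion of the theorem.

**(2) Bound the total movement.** We now have
$$w_{t+1}=w_t-\eta\nabla L(w_t)+O(\rho^2),\qquad x_{t+1}=x_t+\eta g_t+O(\rho^2).$$
For small $\eta$, smoothness gives
$$L(w_{t+1})\le L(w_t)-c\|w_{t+1}-w_t\|^2+C\rho^4,$$
$$Q(w_{t+1},x_{t+1})\ge Q(w_t,x_t)+c\|x_{t+1}-x_t\|^2-C\|w_{t+1}-w_t\|-C\rho^4.$$
Put $\alpha=N^{-1/2}+\rho^2$. The first inequality gives $\sum\|w_{t+1}-w_t\|^2\le CN\alpha^2$, and hence $\sum\|w_{t+1}-w_t\|\le CN\alpha$. Since $Q$ is bounded along the path, the second gives
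$$\sum_{t+1<\tau}\big(\|w_{t+1}-w_t\|^2+\|x_{t+1}-x_t\|^2+\|g_t\|^2\big)\le CN\alpha.\tag{16}$$

**(3) Exclude saddles of the inner problem.** Let $y_t=(\lambda_{\max}\nabla_x^2Q(w_t,x_t))_+$, which is bounded. Put $y_*=C_2(\alpha\log^2B)^{1/4}$ with $C_2$ large. We may assume $y_*<1$, since otherwise the theorem follows from boundedness. Fix $\bar y\in[y_*,1]$, and call $t<\tau$ bad if $y_t\ge\bar y$.

At a bad time, set $J=D\Phi(w_t+\chi\delta_t)$. By Proposition 4, its block on the mode $\chi$ is $-I-\eta\nabla_x^2Q+O(\rho^2)$. Hence $\|J\|\ge1+\eta\bar y/2$. For $i\ge t$, define
$$\Omega_i=\big\{X:\|w_a-w_t\|+\rho^{-1}\|X-w_a-(-1)^i\chi\delta_t\|\le c_2\bar y\big\},$$
where $w_a$ is the average of $X$ and $c_2$ is small. The Jacobian of the cubic gossip term is even in the disagreement, so $D\Phi=J+O(c_2\bar y+\rho)$ on $\Omega_i$. The noise is nondegenerate in every direction, and $\bar y\ge C_2\sqrt\rho$. So Lemma A.3 applies with $k=O(\bar y^{-1}\log B)$.

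If the process leaves these sets before $\tau$, then $(w,x)$ has moved by at least $c\bar y$. Its squared increments over the block then sum to at least $c\bar y^2/k$. By Lemma A.4 and (16), the expected fraction of bad times is at most
$$C\big(k/N+\alpha k^2/\bar y^2\big)\le C\alpha\,\bar y^{-4}\log^2B.$$
Integrating over $\bar y$ gives $N^{-1}\mathbb E\sum_{t<\tau}y_t\le Cy_*$.

**(4) Bound the gap.** Let $\lambda=\lambda_{\max}(H(w_t))$, with unit eigenvector $v$, and put $b=\lambda-\|x_t\|^2$. If $b>0$, then $\langle g_t,v\rangle=b\langle x_t,v\rangle$, so
$$y_t\ge b-2\langle x_t,v\rangle^2\ge b-2\|g_t\|^2/b^2.$$
Hence $b_+\le2y_t+(4\|g_t\|^2)^{1/3}$. Since $\max_xQ=\lambda_+^2/4$ and $Q(w_t,x_t)=\frac14\|x_t\|^4+\frac12\langle x_t,g_t\rangle$,
$$\max_xQ(w_t,x)-Q(w_t,x_t)\le C\big(y_t+\|g_t\|^{2/3}\big).$$
Average over $t<N$ on the event $\tau=N+1$. By step (3), (16) and Jensen's inequality, the average is $O_{\mathbb P}(y_*+\alpha^{1/3})=O_{\mathbb P}(y_*)$. Multiplying by $\rho^2$ and adding the Taylor error $O(\rho^4)$ completes the proof. ∎
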